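# Variable interior tangents and the boundaries of closed sets in Rⁿ

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rockafellar proved that a closed set in Rⁿ has a Lipschitzian boundary near any boundary point where Clarke's tangent cone has an interior vector. We let this vector depend on the location and the scale, and ask only that a cone of fixed aperture around it be tangent up to a sufficiently small relative error. The set is then locally a bi-Hölder image of a half-space. It is locally a bi-Lipschitz image if the total variation of the vector across scales is bounded uniformly in the location.

## 1. INTRODUCTION

Throughout, $C$ is a closed subset of $R^n$, $n\ge2$, and $x$ is a point of its boundary $\partial C$. We write $d_C$ for the distance to $C$, $B$ for the closed unit ball, and $B(p,t)=p+tB$. A vector $y$ belongs to Clarke's tangent cone $T_C(x)$ [1] if $d_C(x_k+t_ky)/t_k\to0$ whenever $x_k\to x$ in $C$ and $t_k\downarrow0$. Rockafellar [2, Theorem 2] showed that for interior vectors the error in this definition disappears: $y\in\operatorname{int}T_C(x)$ if and only if

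$$q+sy'\in C\quad\text{for all }q\in C\text{ near }x,\text{ all }y'\text{ near }y,\text{ and all small }s\ge0.\tag{1.1}$$

He deduced that $\operatorname{int}T_C(x)\ne\emptyset$ exactly when $C$ coincides near $x$, in suitable linear coordinates, with the epigraph of a Lipschitz function [2, Theorem 3]. The criterion has been carried to Banach spaces under a compactness assumption [3] and to Riemannian manifolds [4]. It also has a counterpart for domains of finite perimeter [5]. In all these results one direction must serve at every point near $x$ and at every small scale.

The purpose of this article is to remove that requirement in $R^n$. For a unit vector $y$ and $L>0$, let

$$K(y,L)=\{v:\ \langle v,y\rangle\ge L\,|v-\langle v,y\rangle y|\}.$$

Call $(y,L)$ *$\varepsilon$-tangent at $(p,t)$* if

$$d_C(q+v)\le\varepsilon Lt\quad\text{for all }q\in C\cap B(p,t),\ v\in K(y,L)\cap tB.\tag{1.2}$$

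A *flattening* of $C$ at $x$ is a homeomorphism $\Psi$ from an open neighborhood of $x$ onto an open subset of $R^n$, such that $z\in C$ exactly when the last coordinate of $\Psi(z)$ is nonnegative. It has *distortion at most $E(p,h)$* if

$$h/E(p,h)\le|\Psi(z)-\Psi(z')|\le h\,E(p,h)\tag{1.3}$$

whenever $h=|z-z'|>0$ and $p$ is a point of $\partial C$ nearest to $z$.

The main result (Theorem 3) assumes that, for each boundary point $p$ near $x$ and each small $t$, some pair $(y(p,t),L)$ is $\varepsilon$-tangent at $(p,t)$. Here $L$ is arbitrary but fixed, and $\varepsilon$ is small in terms of $n$ and $L$. It gives a bi-Hölder flattening whose distortion is at most exponential in the total variation of $y(p,\cdot)$ over the scales above $h$. Nothing is assumed about the dependence of $y$ on $p$.

Rockafellar's hypothesis is the case of a constant $y$, and there (1.1) is recovered from Theorem 1. Any uniform bound on the variation still makes the boundary a Lipschitz manifold near $x$, although $T_C(x)$ may be $\{0\}$ (Counterexample 1). In that event the boundary is not a Lipschitz graph bounding $C$, which is why flattenings replace epigraphs. In the plane the exponential bound is optimal up to constants (Counterexample 2). Finally, a bi-Hölder flattening exists as soon as each blow-up of $C$ at $x$, taken with moving base points, has its own open cone of recession directions. No uniformity of aperture is needed for this (Theorem 5).

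The closest earlier results with varying directions concern almost flat sets. Reifenberg [6] obtained bi-Hölder parametrizations of such sets. Toro [7] and David and Toro [8] obtained bi-Lipschitz ones when the flatness errors are square summable. That condition fails at any corner, so it does not cover Rockafellar's theorem. Reifenberg's theorem has also been extended to certain families of model cones [9, 10]. Domains approximated at every scale by Lipschitz graphs of arbitrary slope occur in the work of Lewis and Nyström [11] (see also [12, Example 1.4]), but we know of no parametrization theorem for them. Theorem 4 gives a single local estimate covering both Lipschitz epigraphs and almost flat boundaries with square summable errors. The results of [6–8] in higher codimension, or for sets with holes, are not treated here.

## 2. APPROXIMATE INTERIOR TANGENTS

Fix $\Lambda>0$, $\delta>0$ and $\lambda\in(0,\frac12]$. Put $\sigma=(1+\Lambda^2)^{-1/2}$ and $t_k=\lambda^k\delta$. The cone $K(y,\Lambda)$ is generated by the ball $B(y,\sigma)$, and it lies in $K(y,L)$ for $L\le\Lambda$. We shall use the following hypothesis.

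**(H)** For every $p\in\partial C\cap B(x,\delta)$ and $k\ge0$, a pair $(y_k(p),L_k(p))$ with $L_k(p)\le\Lambda$ is given which is $\varepsilon$-tangent at $(p,t_k)$.

At a single scale, (1.2) allows $C$ to have many small holes. The first task is to exclude them.

**THEOREM 1.** *Assume* (H) *with $\varepsilon\Lambda\le\sigma\lambda/100$. Let $p\in\partial C\cap B(x,\sigma\delta/16)$, $t=t_k\le\sigma\delta/32$, and $(y,L)=(y_k(p),L_k(p))$. Then*

$$q+v\in C\quad\text{whenever }q\in C\cap B(p,t)\text{ and }B(v,8\varepsilon Lt/\sigma)\subset K(y,L)\cap tB.$$

One step of the proof will be needed again, so we state it separately.

**LEMMA.** *Suppose that for each $z\in B(x,R)\setminus C$ there is $z'$ with $|z'-z|\le Nd_C(z)$ and $d_C(z')\ge2d_C(z)$. If $e>0$ and $B(z,2Ne)\subset B(x,R)\cap(C+eB)$, then $z\in C$.*

*Proof.* If $z\notin C$, iterate the step $z\mapsto z'$ from $z_0=z$. If $z_0,\dots,z_j$ lie in $B(z,2Ne)$, then $d_C(z_i)\le2^{i-j}e$ for $i\le j$, so $z_{j+1}$ lies in this ball too. Thus $2^jd_C(z)\le e$ for all $j$, which is absurd. ∎

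*Proof of Theorem 1.* Let $z\in B(x,\sigma\delta/8)\setminus C$, let $d=d_C(z)$, and let $p'$ be a point of $C$ nearest to $z$. Choose $j\ge0$ with $8d/\sigma\le t_j<8d/(\sigma\lambda)$, and put $y'=y_j(p')$ and $z'=z-(2d/\sigma)y'$.

Suppose some $q\in C$ has $|q-z'|<2d$. Then $z-q\in(2d/\sigma)B(y',\sigma)$, and both $|z-q|$ and $|q-p'|$ are at most $t_j$. So (1.2) gives $d\le\varepsilon\Lambda t_j<d$, a contradiction. The lemma therefore applies with $N=2/\sigma$:

$$B(z,8e/\sigma)\subset B(x,\sigma\delta/8)\cap(C+eB)\ \Longrightarrow\ z\in C.\tag{2.1}$$

Take $z=q+v$ and $e=\varepsilon Lt$, and use (1.2). ∎

*Remark.* This contains the substantial half of Rockafellar's theorem. Let $y\in\operatorname{int}T_C(x)$ be a unit vector. Then $K(y,L)\subset T_C(x)$ for some $L$. By [2, Theorem 1], for each $\varepsilon>0$ the pair $(y,L)$ is $\varepsilon$-tangent at all $(p,t)$ close to $(x,0)$. Apply Theorem 1 with $\Lambda=L$, $\lambda=\frac12$, $\varepsilon L\le\sigma^2/200$ and $t\in[2s,4s)$. This gives (1.1) for $y'\in B(y,\sigma/2)$, the case where $B(q,t)$ misses $\partial C$ being trivial.

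Let $u=d_{R^n\setminus C}-d_C$ be the signed distance. It is 1-Lipschitz, $|u|=d_{\partial C}$, and $C=\{u\ge0\}$. Fix a smooth radial probability density $\varphi$ supported in $B$, and set

$$U(z,r)=\int u(z-rw)\varphi(w)\,dw,\qquad r\ge0.$$

The function $U$ is smooth for $r>0$. With $\nabla$ denoting the gradient in $z$ and $D$ the derivative in $(z,r)$,

$$|U-u|\le r,\quad|\nabla U|\le1,\quad|\partial_rU|\le1,\quad\|D^2U\|\le c(n)/r.\tag{2.2}$$

Write $u_S,U_S$ for the corresponding functions of another closed set $S$ with $\emptyset\ne S\ne R^n$. Suppose $S+K\subset S$, where $K$ is a convex cone with interior. Then $S$ is a Lipschitz epigraph, so $\partial S$ has measure zero, and $u_S$ is nondecreasing along $K$. Hence almost everywhere

$$|\nabla u_S|=1,\qquad\langle\nabla u_S,v\rangle\ge0\ \text{ for all }v\in K.\tag{2.3}$$

**COROLLARY 1.** *There is $\varepsilon_0=\varepsilon_0(n,\Lambda,\lambda)>0$ with the following property. Let* (H) *hold with $\varepsilon\le\varepsilon_0$, and let $p,t,y,L$ be as in Theorem 1. Then for $z\in B(p,t/10)$ and $\lambda^3t\le r\le t/10$,*

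$$\langle\nabla U,y\rangle\ge\sigma/2,\qquad|\nabla U-y|\le2L,\qquad|\partial_rU|\le2L.\tag{2.4}$$

*Proof.* Take $\varepsilon_0\le\sigma\lambda/(100\Lambda)$ and put $e=\varepsilon Lt$, so that $8e/\sigma\le t/25$. The closed set $S=(C\cap B(p,t/2))+K(y,L)$ satisfies

$$C\cap B(p,t/2)\subset S,\qquad S\cap B(p,t/2)\subset C+eB.$$

We claim that

$$0\le u_S-u\le9e/\sigma\quad\text{on }B(p,t/5).\tag{2.5}$$

The lower bound follows from the first inclusion, since $|u|\le t/5$ on this ball. By the second inclusion and (2.1), every $w\in B(p,9t/20)\setminus C$ has $u_S(w)\le8e/\sigma$.

Let $z\in B(p,t/5)$. If $z\in C$, let $w$ tend to a boundary point nearest to $z$; this gives $u_S(z)\le u(z)+8e/\sigma$. If $z\notin C$, we have $u_S(z)\le8e/\sigma-d_S(z)$. Moreover $d_C(z)\le d_S(z)+e$, because the points of $S$ nearest to $z$ lie in $B(p,t/2)$. This proves (2.5).

By (2.3), the angle between $\nabla u_S$ and $y$ is at most $\arctan L$. Thus $\langle\nabla U_S,y\rangle\ge\sigma$ and $|\nabla U_S-y|\le L$. Since $\varphi$ is even,

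$$|\partial_rU_S|=\Big|\int\langle\nabla u_S(z-rw)-y,w\rangle\varphi(w)\,dw\Big|\le L.$$

Differentiating the kernel and using (2.5), we get $|D(U-U_S)|\le c(n)\varepsilon L/(\sigma\lambda^3)$. This is at most $\min\{\sigma/2,L\}$ when $\varepsilon_0$ is small. ∎

## 3. FLATTENING ALONG A TRANSVERSAL FIELD

Let

$$\Omega_R=\{(z,r):\ |z-x|<R,\ 0<r<R,\ |u(z)|<4r\}.$$

Consider a smooth field $V:\Omega_R\to R^n$ with

$$|V|\le M,\qquad\langle V,\nabla U\rangle\ge1.\tag{3.1}$$

Then $M\ge1$ and $|\nabla U|\ge1/M$. If $\xi\perp\nabla U$, the component of $V$ orthogonal to $\xi$ has inner product at least 1 with $\nabla U$. Hence

$$|\xi|\le|\xi\wedge V|\le M|\xi|.\tag{3.2}$$

Define

$$a(z,r)=2|\partial_rU|\,\|D_zV\|+\max_{0\ne\xi\perp\nabla U}\frac{|\langle\xi\wedge\partial_rV,\ \xi\wedge V\rangle|}{|\xi\wedge V|^2},$$

$$a_p(r)=\sup\{a(w,r):\ (w,r)\in\Omega_R,\ |w-p|<7Mr\}.$$

**THEOREM 2.** *Suppose that* (3.1) *holds and $a\le1/(2r)$ on $\Omega_R$. Then $C$ has a flattening at $x$, defined within $B(x,R)$, with distortion at most $cE(p,h)$, where $c=c(n,M)$ and*

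$$E(p,h)=\exp\int_h^Ra_p(r)\,dr.$$

*Proof.* Take $x=0$. Constants in this proof depend only on $n$ and $M$. Put

$$r_0=R/(10M),\qquad\Sigma_r=\{z:U(z,r)=0\},\qquad W=\{(z,r):|U(z,r)|\le2r\}.$$

On $W$ one has $|u|\le3r$. The set $\Sigma=\Sigma_{r_0}\cap\{|z|<5Mr_0\}$ is a smooth hypersurface.

*Two flows.* The first is the flow of $\nabla U/|\nabla U|^2$ with $r$ fixed. It changes $U$ at unit rate and has speed at most $M$. It will be used for times of absolute value at most $2r$. The derivatives of its field are $O(1/r)$, by (2.2). So by Gronwall's inequality its derivatives with respect to the initial point, the time and $r$ are bounded.

The second flow has $r$ as its time:

$$dz/dr=bV,\qquad b=-\partial_rU/\langle V,\nabla U\rangle.$$

It preserves $U$. Since $|b|\le|\partial_rU|\le1$, its speed is at most $M$. Let $\xi(r)\ne0$ be a tangent vector to $\Sigma_r$ carried by this flow, and put $A=D_zV$. Then $\xi'=\langle\nabla b,\xi\rangle V+bA\xi$ and $V'=\partial_rV+bAV$. The term containing $\nabla b$ drops out of the exterior product:

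$$(\xi\wedge V)'=b\,(A\xi\wedge V+\xi\wedge AV)+\xi\wedge\partial_rV.$$

The expression in parentheses is unchanged when $V$ is replaced by its component orthogonal to $\xi$. Its norm is therefore at most $2\|A\|\,|\xi\wedge V|$, and so $|(\log|\xi\wedge V|)'|\le a$. By (3.2), lengths of tangent vectors change by a factor of at most $M\exp\int a\,dr$ along a trajectory, in either direction of time.

*Coordinates at scale $r$.* Let $(w,r)\in W$, with $|w|\le r_0$ and $0<r\le r_0$. Move $w$ by the first flow to a point $P(w,r)\in\Sigma_r$, and then by the second flow to a point $G(w,r)\in\Sigma_{r_0}$. We have $|G|\le4Mr_0$. Put

$$F(w,r)=(G(w,r),U(w,r))\in\Sigma\times R.$$

Conversely, let $\zeta\in\Sigma\times[-2r,2r]$. Running both flows in the opposite order and direction defines a point $H(\zeta,r)$, and

$$H(F(w,r),r)=w,\qquad|\partial_rH|\le c_1\quad(c_1\ge1).\tag{3.3}$$

All these trajectories exist, because they stay in $W$ and within $8Mr_0<R$ of the origin.

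Suppose in addition that $p\in\partial C$, $r\le h\le r_0$ and $|w-p|\le3h$. At times $r'\ge h$, the trajectory of the second flow through $(P(w,r),r)$ is within $6Mr'$ of $p$. At earlier times we use $a\le1/(2r')$. It follows that

$$\|DF(w,r)\|+\|D_\zeta H(F(w,r),r)\|\le c\,(h/r)^{1/2}E(p,h).\tag{3.4}$$

To see that this includes $\partial_rF$, observe that $\partial_rP-bV$ is a bounded vector tangent to $\Sigma_r$, and that $\partial_rG$ is its image under the second flow.

By (3.4) and (3.3), the limits $F(z,0)$ for $z\in\partial C\cap r_0B$, and $H(\zeta,0)$ for $\zeta\in\Sigma\times\{0\}$, exist. For $r\le r'$ we have $|H(F(z,r),r')-z|\le c_1r'$. Letting first $r$ and then $r'$ tend to zero shows that $H(F(z,0),0)=z$.

*The map.* Let $\rho(z)$ be the fixed point of the contraction $s\mapsto U(z,|s|/2)$, and put $\tau=|\rho|/2$. By (2.2), $\tau$ is 1-Lipschitz, $\rho$ has the sign of $u$, and $\tau\le|u|\le3\tau$. Also $(z,r)\in W$ for all $r\ge\tau(z)$. For $|z|<r_0/3$ define

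$$\Psi(z)=F(z,\tau(z)).$$

Its last coordinate is $\rho(z)$, which is nonnegative exactly on $C$. The map is injective, since $z=H(\Psi(z),|\rho(z)|/2)$.

Take distinct $z,z'$ in this ball, and let $p\in\partial C$ be nearest to $z$. Put $d=|z-z'|$ and $h=\tau(z)+d\le r_0$. All points of $B(z,d)$ lie in $r_0B$ and within $3h$ of $p$. The polygonal path

$$(z,\tau(z))\to(z,h)\to(z',h)\to(z',\tau(z'))$$

lies in $W$, and each leg has length at most $2d$. Since $\int_{h-l}^h(h/r)^{1/2}dr\le2l$ for $0\le l\le h$, (3.4) gives

$$|\Psi(z)-\Psi(z')|\le cE(p,h)\,d\le cE(p,d)\,d.\tag{3.5}$$

As $E(p,d)\le(R/d)^{1/2}$, the map $\Psi$ is continuous. By invariance of domain it is a homeomorphism onto an open subset of $\Sigma\times R$. Near $\Psi(0)$, identify $\Sigma\times R$ with an open subset of $R^{n-1}\times R$ by a smooth 2-bi-Lipschitz chart of $\Sigma$. Restrict $\Psi$ so that its image is a small open ball about $\Psi(0)$.

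*The lower bound.* Keep the notation $z,z',p,d,h$, and put $\Delta=|\Psi(z)-\Psi(z')|$ and $l=d/(6c_1)$. If $\Delta>l$, there is nothing to prove. Otherwise put $r=\tau(z)+l$, so that $h/(6c_1)\le r\le h$. Then $H$ is defined along the polygonal path

$$(\Psi(z),\tau(z))\to(\Psi(z),r)\to(\Psi(z'),r)\to(\Psi(z'),\tau(z')),$$

and maps it to a curve from $z$ to $z'$. By (3.3), the first and last legs contribute length at most $3c_1l=d/2$.

Follow the curve until it first reaches distance $d$ from $z$. By then the middle leg has contributed length at least $d/2$, all of it inside $B(z,d)$, where (3.4) applies. Hence $d/2\le cE(p,h)\Delta\le cE(p,d)\Delta$. Together with (3.5), this completes the proof. ∎

*Remark.* Moving points through smooth approximating surfaces is Reifenberg's idea [6]. The function $\rho$ is Lieberman's regularized distance [13]. Smooth transversal fields are used in [5, 14] for domains that are already locally epigraphs.

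## 4. LIPSCHITZIAN AND HÖLDERIAN PROPERTIES

**THEOREM 3.** *For each $L>0$ and $\eta\in(0,\frac12]$ there exist $\varepsilon=\varepsilon(n,L,\eta)>0$ and $c=c(n,L)$ with the following property. Suppose that for every $p\in\partial C\cap B(x,\delta)$ and $t\in(0,\delta]$ there is a unit vector $y(p,t)$ such that $(y(p,t),L)$ is $\varepsilon$-tangent at $(p,t)$. Let $\operatorname{var}(p,h)\in[0,\infty]$ be the total variation of $y(p,\cdot)$ on $[h,\delta]$. Then $C$ has a flattening at $x$ with distortion at most*

$$c\,\min\{(\delta/h)^\eta,\ \exp(c\operatorname{var}(p,h))\}.\tag{4.1}$$

*In particular the flattening is bi-Hölder, and it is bi-Lipschitz if $\operatorname{var}(p,h)$ is bounded independently of $p$ and $h$.*

If the oscillation of the directions from point to point is also taken into account, changes of direction cost less where the set is nearly flat. Under (H), put

$$\omega_k(p)=\sup\{|y_j(q)-y_k(p)|:\ j\in\{k,k+1\},\ q\in\partial C\cap B(x,\delta)\cap B(p,t_k)\},$$

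$$J(p,h)=\sum_{k:\ t_k\ge h}\omega_k(p)\,\big(L_k(p)+\omega_k(p)\big).$$

**THEOREM 4.** *For each $\Lambda>0$ and $\eta\in(0,\frac12]$ there exist $\lambda_0=\lambda_0(n,\Lambda,\eta)\in(0,\sigma/400]$ and $c=c(n,\Lambda)$ with the following property. If* (H) *holds with $\lambda\le\lambda_0$ and $\varepsilon\le\varepsilon_0(n,\Lambda,\lambda)$, then $C$ has a flattening at $x$ with distortion at most*

$$c\,\min\{(\delta/h)^\eta,\ \exp(cJ(p,h))\}.$$

We prove Theorem 4 first. Theorem 3 will follow once the unrelated choices made at different points have been replaced by coherent ones.

*Proof of Theorem 4.* Put $M=2/\sigma$ and $R=t_3$. Constants depend only on $n$ and $\Lambda$.

For $j\ge1$, take a maximal $(t_j/100)$-separated subset $\{q_i\}$ of $X=\partial C\cap B(x,\sigma\delta/16)$. Take smooth functions $\phi_i\ge0$, supported in $B(q_i,t_j/20)$, such that $\sum\phi_i=1$ and $\sum|\nabla\phi_i|\le c/t_j$ within distance $t_j/100$ of $X$. Let $Y_j=\sum_i\phi_i\,y_j(q_i)$.

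Fix a smooth $\chi:[0,1]\to[0,1]$ equal to 0 near 0 and to 1 near 1. For $(z,r)\in\Omega_R$ with $t_{k+3}\le r\le t_{k+2}$, $k\ge1$, set

$$Y(z,r)=Y_k(z)+\chi\big(\mu\log(t_{k+2}/r)\big)\,\big(Y_{k+1}(z)-Y_k(z)\big),\qquad\mu=\frac1{\log(1/\lambda)}.$$

This field is smooth. For $j\in\{k,k+1\}$ we have $\lambda^3t_j\le r\le\lambda t_j$, and $z$ is within $4r\le t_j/100$ of $X$. So $Y$ is a convex combination of vectors to which Corollary 1 applies. Hence $\langle Y,\nabla U\rangle\ge\sigma/2$ and $\sigma/2\le|Y|\le1$, and the field $V=MY/|Y|$ satisfies (3.1).

Let $p\in X$ and $|z-p|<7Mr$, so that $|z-p|\le t_k/10$. Write $\omega=\omega_k(p)$ and $L=L_k(p)$. Every $q_i$ involved at $(z,r)$ lies in $B(p,t_k)$. Using $\sum\nabla\phi_i=0$ and $\lambda\le\mu$, we obtain

$$|Y-y_k(p)|\le\omega,\qquad\|DV\|\le c\mu\omega/r.$$

Corollary 1 at $p$ gives $|\partial_rU|\le2L$ and $|Y-\nabla U|\le\omega+2L$. Since $|V|$ is constant, every unit vector $\xi\perp\nabla U$ satisfies

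$$|\langle\xi\wedge\partial_rV,\xi\wedge V\rangle|=|\langle\xi,V\rangle\langle\xi,\partial_rV\rangle|\le c\,(L+\omega)\,|\partial_rV|.$$

With (3.2), it follows that

$$a_p(r)\le c\mu\,\omega_k(p)\big(L_k(p)+\omega_k(p)\big)/r\qquad(t_{k+3}\le r\le t_{k+2}).\tag{4.2}$$

Now $\omega_k\le2$ and $L_k\le\Lambda$, and for each $(z,r)\in\Omega_R$ some $p\in X$ lies within $4r$ of $z$. So $a\le\eta/r$ on $\Omega_R$ if $\lambda_0$ is small enough. The integral of $\mu/r$ over each interval in (4.2) is 1. Theorem 2 now gives both bounds. ∎

*Proof of Theorem 3.* Let $\theta=\frac14(1+L^2)^{-1/2}$, and let $\bar y_1,\dots,\bar y_m$ be a $\theta$-net of the unit sphere. Define $\Lambda>L$ by $(1+\Lambda^2)^{-1/2}=2\theta$. Then $K(\bar y_i,\Lambda)\subset K(y,L)$ whenever $|\bar y_i-y|\le2\theta$. Take $\lambda=\lambda_0(n,\Lambda,\eta)$ and the corresponding $\varepsilon_0$, and put

$$\kappa=\lambda/2,\qquad\varepsilon=\kappa\varepsilon_0/2,\qquad\delta'=\kappa\delta/2,\qquad X=\partial C\cap B(x,\delta').$$

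Call the index $i$ *good* at $(q,r)\in X\times(0,\delta']$ if $(\bar y_i,\Lambda)$ is $\varepsilon_0$-tangent there, and *bad* otherwise. Applying (1.2) at $(p,2r/\kappa)$, where $p\in X$, shows that

$$|q-p|\le r/\kappa\ \text{ and }\ |\bar y_i-y(p,2r/\kappa)|\le2\theta\quad\Longrightarrow\quad i\text{ is good at }(q,r).\tag{4.3}$$

In particular some index is good at each $(q,r)$.

*Selection of directions.* Define functions on $X$ recursively by $g_0\equiv\delta'$ and

$$g_{j,i}(p)=\sup\Big(\{0\}\cup\{r-\kappa|p-q|:\ i\text{ is bad at }(q,r),\ r\le g_j(q)/2\}\Big),\qquad g_{j+1}=\min_ig_{j,i}.\tag{4.4}$$

All of them are $\kappa$-Lipschitz. A pair $(q,r)$ occurring in (4.4) satisfies

$$2r\le g_j(p)+\kappa|p-q|.\tag{4.5}$$

Hence $g_{j,i}\le g_j/2$.

Given $(q,r)$, there is thus a unique $j$ with $g_{j+1}(q)<r\le g_j(q)$. If $r\le g_j(q)/2$, select the least $i$ with $g_{j,i}(q)<r$. This index is good at $(q,r)$, by (4.4). If $r>g_j(q)/2$, select any good index. Put $t_k=\lambda^k\delta'$, and let $y_k(q)$ be the vector $\bar y_i$ selected at $(q,t_k)$. Then (H) holds with $\delta'$, $\varepsilon_0$ and $L_k\equiv\Lambda$. By Theorem 4, it suffices to show that

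$$J(p,h)\le c\,(1+\operatorname{var}(p,h)).\tag{4.6}$$

*Scales at which the selection changes.* Suppose that none of the numbers $g_j(p)$, $g_{j,i}(p)$ lies in $[\kappa t_k,3t_k]$. On $X\cap B(p,t_k)$, each of these functions is then either everywhere greater than $2t_k$ or everywhere less than $t_{k+1}$. So the first selection rule applies throughout this set at both scales $t_k$ and $t_{k+1}$, with the same $j$ and the same $i$. That is, $\omega_k(p)=0$.

A given number lies in at most two of the intervals $[\kappa t_k,3t_k]$. Also, for $t_k\ge h$ only those $j$ with $g_j(p)\ge\kappa h$ matter. Consequently

$$J(p,h)\le4(m+1)(\Lambda+2)\cdot\#\{j:\ g_j(p)\ge\kappa h\}.\tag{4.7}$$

*The count.* We claim that, if $g_{j+1}(p)>0$, the variation of $y(p,\cdot)$ on

$$I_j=[\,g_{j+1}(p)/\kappa,\ 2g_j(p)/\kappa\,]$$

is at least $\theta$. Otherwise some $\bar y_i$ is within $2\theta$ of $y(p,t)$ for all $t\in I_j$. Since $g_{j,i}(p)\ge g_{j+1}(p)$, there is a pair $(q,r)$ in (4.4) with $r-\kappa|p-q|>g_{j+1}(p)/2$. Then $|p-q|<r/\kappa$, and (4.5) gives $r\le g_j(p)$. Hence $2r/\kappa\in I_j$, and (4.3) says that $i$ is good at $(q,r)$. This contradiction proves the claim.

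Intervals $I_j$ with indices of the same parity have disjoint interiors, because $2g_{j+2}\le g_{j+1}$. Moreover $I_j\subset[h,\delta]$ when $g_{j+1}(p)\ge\kappa h$. The number of indices in (4.7) is therefore at most $1+2\operatorname{var}(p,h)/\theta$. This proves (4.6). ∎

*Remark.* The functions $g_j$ are modeled on the Lipschitz stopping functions in the corona constructions of David and Semmes [15].

To compare Theorem 4 with [7, 8], suppose that within $B(p,3t_k)$ the set $C$ lies between the two half-spaces $\{z:\langle z-p,y_k(p)\rangle\ge\pm\beta_k(p)t_k\}$, where $0<\beta_k(p)\le\varepsilon_0/2$. Then (H) holds with $\Lambda=1$ and $L_k(p)=2\beta_k(p)/\varepsilon_0$. The oscillation $\omega_k(p)$ is at most a constant times the supremum of the $\beta_j(q)$ involved in its definition. So $J$ is bounded by a sum of squared flatness errors, as in those papers. For a Lipschitz epigraph, on the other hand, one can take $J=0$.

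**Counterexample 1.** *For every $\varepsilon>0$, the hypothesis of Theorem 3 can hold with $L=1$ and $\operatorname{var}\le2\pi$ although $T_C(x)=\{0\}$.*

Identify $R^2$ with the complex plane. Let $S$ be the epigraph of any 1-Lipschitz function vanishing at 0. Choose $p_j\in\partial S$ with $|p_j|=4^{-j}$, and put $R_j=4^{-j}/10$. For a small $\gamma>0$, take smooth nonincreasing functions $\theta_j(s)$, equal to $2\pi$ near 0 and to 0 for $s\ge R_j$, with $s|\theta_j'(s)|\le\gamma$. Define

$$f_j(z)=p_j+e^{i\theta_j(|z-p_j|)}(z-p_j),\qquad f=\mathrm{id}+\sum_j(f_j-\mathrm{id}),\qquad C=f(S).$$

The discs $B(p_j,R_j)$ are disjoint, and both $f$ and $f^{-1}$ are $(1+\gamma)$-Lipschitz.

Fix $z$ and $t$, and put $\vartheta_j=\theta_j(|z-p_j|+t)$. At most one $\vartheta_j$ is nonzero; let $\vartheta$ be their sum. We have $|f_j-\mathrm{id}|\le\gamma R_j$ and

$$\|Df_j(w)-e^{i\vartheta_j}\|\le\gamma+\gamma\Big|\log\frac{|w-p_j|}{|z-p_j|+t}\Big|.$$

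Use the first bound when $R_j\le t$, and integrate the second along a segment when $R_j>t$. For $w\in B(z,3t)$ this gives $|f_j(w)-f_j(z)-e^{i\vartheta_j}(w-z)|\le c\gamma\min\{t,R_j\}$. Only discs meeting $B(z,3t)$ contribute, and at most one of these has $R_j>t$. Summing,

$$|f(w)-f(z)-e^{i\vartheta}(w-z)|\le c\gamma t.$$

For small $\gamma$ and $z\in\partial S$, the pair $(ie^{i\vartheta},1)$ is therefore $\varepsilon$-tangent at $(f(z),t)$. Its variation in $t$ is at most $2\pi$.

Given a unit vector $y$, choose $s_j\in(0,R_j]$ with $-ie^{i\theta_j(s_j)}=y$. Then $p_j+s_jy=f(p_j-is_j)$ is at distance at least $s_j/2$ from $C$. Since $p_j\in C$ and $p_j\to0$, we get $y\notin T_C(0)$.

**Counterexample 2.** *Let $\varepsilon>0$, and let $\psi$ be positive and continuous on $(0,1]$ with $\int_0^1\psi(t)\,dt/t=\infty$. There is a compact $C\subset R^2$ which satisfies the hypothesis of Theorem 3 at every boundary point, with $L=1$ and $|\partial_ty|\le\psi(t)/t$, and whose boundary contains no rectifiable arc. Every flattening of $C$ has distortion at least $c^{-1}\exp(c^{-1}\operatorname{var}(p,h))$ along a sequence with $h\to0$, for some $c$.*

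We use a snowflake with variable angles (cf. [8]). Let $\alpha=1/100$, and let $0=k_0<k_1<\cdots$ be integers. Start with a regular 400-gon $\Gamma_0$ with sides of length $l_0=1$. To form $\Gamma_k$, replace each side by four sides of equal length $l_k$ joining the same endpoints. They make angles $0,\alpha,-\alpha,0$ with the old side if $k$ is one of the $k_j$, and are collinear otherwise. Then $l_k\le l_{k-1}/3$, and

$$l_k=4^{-k}b^j\quad(k_j\le k<k_{j+1}),\qquad b=2/(1+\cos\alpha)>1.$$

Consecutive sides turn by at most $2\alpha$. The natural parametrization moves by at most $\alpha l_{k-1}$ at step $k$, and so by at most $2\alpha l_k$ in all later steps together.

Nonadjacent sides of $\Gamma_k$ are at least $0.9\,l_k$ apart. This follows by projection onto a line if their parents coincide or are adjacent, and by induction otherwise. Hence the limit $\Gamma$ is a Jordan curve. Let $C$ and $C_k$ be the closed regions bounded by $\Gamma$ and $\Gamma_k$. By comparing winding numbers, their Hausdorff distance is at most $4\alpha l_k$.

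For $p\in\Gamma$, choose sides $I_k$ of $\Gamma_k$ whose parameter intervals are nested and contain the parameter of $p$. Let $\nu_j$ be the inner normal of $I_{k_j}$. The angle between $\nu_{j-1}$ and $\nu_j$ is at most $\alpha$. For $j\ge1$ put $T_j=(l_{k_{j+1}}/10,\ l_{k_j}/10]$.

Let $t\in T_j$, and let $y$ lie on the short arc from $\nu_{j-1}$ to $\nu_j$. Choose $k$ with $l_{k+1}<10t\le l_k$, and put $m=k_{j+2}-1$. Every side of $\Gamma_m$ meeting $B(p,3t)$ descends from $I_k$ or one of its neighbors, so its inner normal is within $4\alpha$ of $y$. Hence a segment in this ball with direction in $K(y,1)$ cannot leave $C_m$. The left side of (1.2) is thus at most

$$8\alpha l_m\le3^{\,1-(k_{j+2}-k_{j+1})}\,t.\tag{4.8}$$

Choose the gaps $k_{j+1}-k_j$ tending to infinity, and so large that (4.8) is at most $\varepsilon t$ and $\int_{T_j}\psi\,dt/t\ge\alpha$. Put $\delta=l_{k_1}/10$. As $t$ decreases through $T_j$, turn $y(p,t)$ from $\nu_{j-1}$ to $\nu_j$ at a speed proportional to $\psi(t)/t$. Then $y(p,\cdot)$ is continuous and piecewise $C^1$, with $|\partial_ty|\le\psi(t)/t$. Also $\operatorname{var}(p,l_{k_j})\le\alpha j$.

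The arc descending from a fixed side has inscribed polygons of length proportional to $b^j$, so its length is infinite. A flattening maps a sufficiently small such arc monotonically onto a bounded segment. Some two consecutive vertices of $\Gamma_{k_j}$ therefore have images at distance at most $c4^{-k_j}=cb^{-j}l_{k_j}$. The distortion at $h=l_{k_j}$ is thus at least $b^j/c$, as claimed.

Taking $\psi(t)=1/\log(e/t)$ shows that a square integrable rate of turning does not suffice for a bi-Lipschitz flattening when $L$ is fixed.

## 5. A CRITERION IN TERMS OF BLOW-UPS

A *blow-up* of $C$ at $x$ is a closed set $S=\lim(C-x_k)/t_k$, where $x_k\in\partial C$, $x_k\to x$, and $t_k>0$ tends to 0. The limit means locally uniform convergence of distance functions. Every such sequence of sets has a convergent subsequence [16, Chapter 4]. Limits of this kind are called pseudotangent sets in [12]. Let

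$$\operatorname{rec}S=\{v:\ S+sv\subset S\text{ for all }s\ge0\}.$$

This is a convex cone, and it contains $T_C(x)$ by the definition of the latter. Under Rockafellar's hypothesis, therefore, all these cones have a common interior vector. The next theorem asks only that each have its own.

**THEOREM 5.** *Suppose that $\operatorname{rec}S$ has nonempty interior for every blow-up $S$ of $C$ at $x$. Then for each $\eta\in(0,\frac12]$ there are a flattening $\Psi$ of $C$ at $x$ and a constant $c$ such that*

$$c^{-1}|z-z'|^{1+\eta}\le|\Psi(z)-\Psi(z')|\le c\,|z-z'|^{1-\eta}.$$

*Proof.* First, the hypothesis of the lemma in Section 2 holds for some $N$ and $R$. If not, there are $z_k\to x$ with $t_k=d_C(z_k)>0$ and $d_C<2t_k$ on $B(z_k,kt_k)$. Blow up at scales $t_k$ about points of $C$ nearest to $z_k$. A subsequence gives a blow-up $S$ with $d_S\le2$ everywhere, and a point $z\notin S$. But $\operatorname{rec}S$ contains some ball $B(y,3)$, and then $B(z-y,3)$ misses $S$, a contradiction.

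Next let $C_k=(C-x_k)/t_k$ converge to a blow-up $S$. If $B(z,s')\subset S$ and $0<s<s'$, the lemma gives $B(z,s)\subset C_k$ for large $k$. Since $0\in\partial C_k$, it follows that $S\ne R^n$. Every point outside $S$ is eventually outside $C_k$. These facts, together with $d_{C_k}\to d_S$, show that $u_{C_k}\to u_S$ locally uniformly. Hence

$$\nabla U(x_k+t_kz,\ t_kr)\to\nabla U_S(z,r)\quad\text{locally uniformly on }R^n\times(0,\infty).\tag{5.1}$$

Enumerate the nonzero rational vectors as $y_1,y_2,\dots$. For each blow-up $S$, some ball $B(y_i,2)$ lies in $\operatorname{rec}S$. Then $\langle\nabla U_S,y_i\rangle\ge2$ everywhere, by (2.3).

Give $R^n\times(0,\infty)$ the hyperbolic metric $|d(z,r)|/r$, for which the rescalings in (5.1) are isometries. Put

$$Z_i=\{(z,r):\ \langle\nabla U,y_i\rangle\le1\},\qquad N_i=6\cdot2^i|y_i|/\eta.$$

We claim that, for some $m$, every point of $\Omega_{1/m}$ is at hyperbolic distance at least $N_i+2$ from $Z_i$ for some $i\le m$. Otherwise there are points $(z_k,r_k)\in\Omega_{1/k}$ within $N_i+2$ of $Z_i$ for all $i\le k$. Blow up at scales $r_k$ about boundary points nearest to $z_k$; these lie within $4r_k$ of $z_k$. Pass to a subsequence with limit $S$, and choose $i$ for $S$ as above. By (5.1), the hyperbolic ball of radius $N_i+2$ about $(z_k,r_k)$ misses $Z_i$ for large $k$. This contradiction proves the claim.

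For $i\le m$, take the function $\min\{1,(\operatorname{dist}(\cdot,Z_i)-1)_+/N_i\}$. Average its compositions with the maps $(z,r)\mapsto(z+rv,r+rs)$ against a smooth probability density supported in $|(v,s)|\le\frac14$. In the hyperbolic metric these maps are 2-Lipschitz and move points by less than 1. The result is a smooth function $w_i$ with values in $[0,1]$ and $r|Dw_i|\le2/N_i$. It vanishes on $Z_i$ and equals 1 at distance at least $N_i+2$ from $Z_i$.

The field $V=\sum_{i\le m}w_iy_i$ is bounded. On $\Omega_{1/m}$ it satisfies

$$\langle V,\nabla U\rangle\ge\sum_{i\le m}w_i\ge1,\qquad r\|DV\|\le\eta/3.$$

By (2.2) and (3.2), $a\le2\|D_zV\|+|\partial_rV|\le\eta/r$. Theorem 2 finishes the proof. ∎

**COROLLARY 2.** *If the hypothesis of Theorem 5 holds at every boundary point, then $\partial C$ is a locally flat topological hypersurface of Hausdorff dimension $n-1$.*

*Proof.* The flattenings give the first assertion. For each $\eta$ they cover $\partial C$ by countably many pieces of dimension between $(n-1)(1-\eta)$ and $(n-1)(1+\eta)$. Let $\eta\to0$. ∎

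*Remark.* Theorem 5 fails for $\eta=0$. In Counterexample 2 the error (4.8) is $o(t)$, uniformly in $p$. A diagonal argument then shows that the recession cone of each blow-up contains some $K(y,1)$. Yet no bi-Lipschitz flattening exists there.
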